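# A short convergence proof for the reduced Newton method for constrained linear least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the reduced Newton method of Morini, Porcelli and Chan is locally quadratically convergent on strictly convex linear least-squares problems with bound constraints. As in their theorem, strict complementarity is not assumed. The proof needs neither an error bound nor exact identification of the active set. It rests on the fact that, near the solution, the gradient entry of each free variable is smaller in modulus than the squared distance from that variable to its bounds. The convergence radius and the rate constant are explicit.

*Keywords:* Bound-constrained linear least-squares problems; Newton method; Active set strategy; Degenerate solutions

## 1. Introduction

We are concerned with the problem

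$$\min_{l\le x\le u} q(x),\qquad q(x)=\frac12\|Ax-b\|^2+\frac12\lambda^2\|Bx\|^2. \tag{1}$$

The data are $A,B\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\lambda\in\mathbb R$ and bounds $-\infty\le l_i<u_i\le+\infty$, and $\|\cdot\|$ denotes the 2-norm. Throughout the paper, the Hessian $H=A^TA+\lambda^2B^TB$ is positive definite, so that (1) has exactly one solution $x^*$.

A typical instance of (1) is Tikhonov deblurring of an image whose pixel values must lie in a given range. For such problems, Morini, Porcelli and Chan [1] proposed the reduced Newton method. It sends the variables that are close to a bound towards that bound, and solves a Newton equation for the remaining, *free*, variables. Their main result [1, Theorem 4.1] is that the iterates converge quadratically from every strictly feasible point close enough to $x^*$. The solution may be degenerate, i.e. a bound may be active while the corresponding entry of the gradient vanishes.

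The proof in [1], which is the only earlier one we know for this method, goes through five lemmas. It quotes an error bound from Kanzow and Klug [2]. Following Kanzow [3], it deduces that the active set is identified exactly; this technique goes back to Facchinei, Fischer and Kanzow [4]. It then bounds the inverses of three reduced matrices and estimates the Newton remainder of a scaled form of the optimality conditions. Related affine-scaling methods, with different iterations, are analyzed at degenerate solutions in [5] and, by nonsmooth analysis, in [2].

In this paper, we prove the same theorem from one elementary lemma, without invoking any result from the papers above. We show that near $x^*$ the free variables have zero gradient at $x^*$, and that on these variables the Newton matrix differs from $H$ by a diagonal term of the order of the error. One linear identity then gives the quadratic estimate. It does not matter whether a degenerate index is declared active or free, and this is why the error bound is not needed.

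The idea that degenerate indices may be classified either way is not ours. It appears, for other active set estimates and other Newton systems, in the work of Facchinei and Lucidi [6] and of Facchinei, Júdice and Soares [7]; see also [8, Proposition 1]. The obstacle to using it here is that the Newton matrix of [1] contains a division by the distance to a bound, and this distance tends to zero at a degenerate index. Our contribution is to observe that the selection rule itself removes this obstacle; see (9) below. The separation argument at the start of our lemma is the one used in [1,3], and our treatment of the damped projection is a variant of the standard one in [1,5].

Section 2 states the method, Section 3 contains the proof, and Section 4 concludes the paper.

## 2. The reduced Newton method

Here we describe the algorithm of [1]. Let $g(x)=\nabla q(x)=Hx-A^Tb$ and $g^*=g(x^*)$. Let $P(v)=\max\{l,\min\{v,u\}\}$ be the projection onto $[l,u]$. This map is nonexpansive, and the optimality conditions for (1) read

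$$x^*=P(x^*-g^*). \tag{2}$$

For $l<x<u$, define the residual and the distances to the bounds by

$$r(x)=\|P(x-g(x))-x\|,\qquad s_i(x)=\min\{x_i-l_i,\;u_i-x_i\}.$$

The method uses the scaling of Coleman and Li [9] and a modification due to Heinkenschloss, Ulbrich and Ulbrich [5]. Omitting the argument $x$, these are given by

$$d_i=\begin{cases}u_i-x_i&\text{if } g_i<0,\\ x_i-l_i&\text{if } g_i>0,\\ s_i&\text{if } g_i=0,\end{cases}\qquad\quad e_i=\begin{cases}|g_i|&\text{if } |g_i|<s_i^2\ \text{ or }\ s_i<|g_i|^2,\\ 0&\text{otherwise.}\end{cases}$$

In [1] these formulas are written for finite bounds. If $d_i$ comes out infinite, we replace it by $1$, as in [9]. The Newton matrix is

$$M(x)=H+\Theta(x),\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_n),\qquad \theta_i=e_i/d_i.$$

Since $0\le e_i\le|g_i|$ and $d_i\ge\min\{1,s_i\}$, we have

$$0\le\theta_i\le\frac{|g_i|}{\min\{1,s_i\}}. \tag{3}$$

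No other property of $\theta_i$ will be used. Below, index sets written as subscripts select subvectors and submatrices.

**Algorithm 2.1** (Reduced Newton method [1, Algorithm 3.1]).

Choose $l<x^0<u$, $\sigma\in(0,1)$ and $0<\delta<\min_i(u_i-l_i)/2$. For $k=0,1,\dots$, put $x=x^k$ and perform the following steps.

1. *Termination.* Stop if $x$ solves (1).

2. *Active and free variables.* Set
$$\mathcal A=\big\{i: s_i(x)\le\min\{\delta,\sqrt{r(x)}\}\big\},\qquad \mathcal I=\{1,\dots,n\}\setminus\mathcal A.$$

3. *Search direction.* For $i\in\mathcal A$, choose $p_i$ so that $x_i+p_i$ is the bound, $l_i$ or $u_i$, nearest to $x_i$. Obtain $p_{\mathcal I}$ from
$$M(x)_{\mathcal I\mathcal I}\,p_{\mathcal I}=-g(x)_{\mathcal I}-M(x)_{\mathcal I\mathcal A}\,p_{\mathcal A}. \tag{4}$$

4. *Projection and damping.* Set
$$y=P(x+p),\qquad t=\max\{\sigma,\,1-\|y-x\|\},\qquad x^{k+1}=(1-t)x+ty. \tag{5}$$

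The algorithm is well defined. The restriction on $\delta$ makes the nearest bound in Step 3 unique, and $M(x)$ is positive definite by (3). In Step 4, either $y=x$ or $0<t<1$, so $x^{k+1}$ is again strictly feasible.

## 3. Local convergence analysis

Let $\mu>0$ and $L$ be the smallest and the largest eigenvalue of $H$. Let $\nu\in(0,1]$ be the smallest nonzero number among

$$1,\qquad \delta,\qquad x_i^*-l_i,\qquad u_i-x_i^*,\qquad |g_i^*|\qquad(1\le i\le n).$$

Thus any number in this list that is smaller than $\nu$ must be zero. Put

$$\rho=\frac{\nu^2}{4(2+L)},\qquad c=\max\Big\{1,\frac{2L}{\nu}\Big\}.$$

We study one iteration from a strictly feasible point $x$. We omit the argument $x$ and write

$$h=x-x^*,\qquad \varepsilon=\|h\|,\qquad\text{so that}\qquad g=g^*+Hh. \tag{6}$$

**Lemma 3.1.** *Let $l<x<u$ and $\varepsilon\le\rho$. Then*

(i) *$x_i+p_i=x_i^*$ for every $i\in\mathcal A$;*

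(ii) *$g_i^*=0$ and $\theta_i\le c\,\varepsilon$ for every $i\in\mathcal I$.*

**Proof.** By (2), (6) and the nonexpansiveness of $P$,

$$r=\|P(x-g)-P(x^*-g^*)-h\|\le(2+L)\varepsilon\le\nu^2/4. \tag{7}$$

Hence the threshold in Step 2 equals $\sqrt r$, and $r\le\sqrt r\le\nu/2$. A bound $l_i$ or $u_i$ that lies within $\nu/2$ of $x_i$ lies within $\nu/2+\varepsilon<\nu$ of $x_i^*$, and therefore equals $x_i^*$. That is,

$$s_i\le\nu/2\quad\Longrightarrow\quad\text{the bound nearest to } x_i \text{ is } x_i^*. \tag{8}$$

This proves (i).

Now let $i\in\mathcal I$, so that $s_i>\sqrt r\ge r$. The $i$th entry of $P(x-g)-x$ is one of the three numbers $l_i-x_i$, $u_i-x_i$ and $-g_i$. Its modulus is at most $r<s_i$, which excludes the first two. Consequently

$$|g_i|\le r<s_i^2. \tag{9}$$

By (6) and (7), it follows that $|g_i^*|\le r+L\varepsilon<\nu$. Thus $g_i^*=0$, and so $|g_i|\le L\varepsilon$.

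If $s_i>\nu/2$, then (3) gives $\theta_i\le 2L\varepsilon/\nu$. Otherwise (3), (9) and (8) give $\theta_i\le|g_i|/s_i<s_i=|h_i|\le\varepsilon$. $\square$

We can now prove [1, Theorem 4.1], with explicit constants.

**Theorem 3.1.** *Let $H$ be positive definite, let $x^*$ be the solution of (1), and set $C=1+2c/\mu$. If $l<x^0<u$ and $\|x^0-x^*\|\le\min\{\rho,1/(2C)\}$, then every step of Algorithm 2.1 satisfies*

$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2\le\tfrac12\|x^k-x^*\|.$$

*Hence the algorithm either stops at $x^*$ or generates a sequence that converges quadratically to $x^*$.*

**Proof.** Suppose that $x=x^k$ satisfies $\varepsilon\le\min\{\rho,1/(2C)\}$, and let $z=x+p-x^*=h+p$. By (6),

$$Mp+g=Mz-(H+\Theta)h+g^*+Hh=Mz-\Theta h+g^*.$$

Equation (4) says that this vector vanishes on $\mathcal I$. By Lemma 3.1, $z_{\mathcal A}=0$ and $g^*_{\mathcal I}=0$. Therefore

$$M_{\mathcal I\mathcal I}\,z_{\mathcal I}=(\Theta h)_{\mathcal I}. \tag{10}$$

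The eigenvalues of the symmetric matrix $M_{\mathcal I\mathcal I}$ are at least $\mu$, because $\Theta$ is positive semidefinite. By Lemma 3.1(ii), the right-hand side of (10) has norm at most $c\varepsilon^2$. Hence $\|z\|\le(c/\mu)\varepsilon^2$. This also holds if $\mathcal I$ is empty, since then $z=0$.

As $P$ is nonexpansive and fixes $x$ and $x^*$, the quantities in (5) satisfy

$$\|y-x^*\|\le\|z\|,\qquad 0\le1-t\le\|y-x\|\le\|p\|\le\varepsilon+\|z\|.$$

Using $0<t\le 1$ and $\varepsilon\le1$, we conclude that

$$\|x^{k+1}-x^*\|\le t\|y-x^*\|+(1-t)\varepsilon\le\|z\|+(\varepsilon+\|z\|)\varepsilon\le C\varepsilon^2\le\frac{\varepsilon}{2}.$$

In particular, $x^{k+1}$ satisfies the assumption made on $x^k$, and the theorem follows by induction. $\square$

We note that Lemma 3.1 does not assert that $\mathcal A$ is the active set at $x^*$, and under its hypotheses this can fail. Take $n=1$, $q(x)=\mu x^2/2$, $[l,u]=[0,3]$, $\delta=1$ and $0<\mu<x\le1/12$. Then $x^*=0$, $\nu=1$ and $\varepsilon=x\le\rho$. Since $\sqrt r=\sqrt{\mu x}<x$, the variable is declared free although its lower bound is active at $x^*$. The last sentence in the proof of the lemma is all that such indices require.

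## 4. Conclusion

We have derived the local quadratic convergence of the reduced Newton method for the strictly convex problem (1) from inequality (9) and identity (10). The proof covers degenerate solutions and infinite bounds, and it uses no error bound and no exact identification of the active set. Since the scaling enters only through (3), Theorem 3.1 holds with the same constants for every diagonal matrix $\Theta$ that satisfies (3). Examples are the original choice $e_i=|g_i|$ of Coleman and Li and the choice $\Theta=0$.

## References

[1] B. Morini, M. Porcelli, R.H. Chan, A reduced Newton method for constrained linear least-squares problems, *Journal of Computational and Applied Mathematics* 233 (2010) 2200–2212.

[2] C. Kanzow, A. Klug, On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints, *Computational Optimization and Applications* 35 (2006) 177–197.

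[3] C. Kanzow, An active set-type Newton method for constrained nonlinear systems, in: M.C. Ferris, O.L. Mangasarian, J.S. Pang (Eds.), *Complementarity: Applications, Algorithms and Extensions*, Kluwer Academic Publishers, 2001, pp. 179–200.

[4] F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, *SIAM Journal on Optimization* 9 (1998) 14–32.

[5] M. Heinkenschloss, M. Ulbrich, S. Ulbrich, Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption, *Mathematical Programming* 86 (1999) 615–635.

[6] F. Facchinei, S. Lucidi, Quadratically and superlinearly convergent algorithms for the solution of inequality constrained minimization problems, *Journal of Optimization Theory and Applications* 85 (1995) 265–289.

[7] F. Facchinei, J. Júdice, J. Soares, An active set Newton algorithm for large-scale nonlinear programs with box constraints, *SIAM Journal on Optimization* 8 (1998) 158–186.

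[8] A. Cristofari, M. De Santis, S. Lucidi, F. Rinaldi, A two-stage active-set algorithm for bound-constrained optimization, arXiv:1607.08498, 2016.

[9] T.F. Coleman, Y. Li, An interior trust region approach for nonlinear minimization subject to bounds, *SIAM Journal on Optimization* 6 (1996) 418–445.
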